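# Skipping Most of the Levels: Discrete Integration with an Optimal Number of MAP Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $2^n$ non-negative weights can be estimated by maximizing the weight under random parity constraints. The WISH algorithm of Ermon, Gomes, Sabharwal and Selman obtains a 16-approximation from $\Theta(n\log n)$ such MAP queries, and its later refinements still use at least linearly many. We show that the number of queries needed for a $(1+\epsilon)$-approximation with constant success probability is

$$\Theta\left(\min\left\{2^n,\ 1+\frac{n}{\log(1+\epsilon^2n)}\right\}\right)$$

for every $n$ and every $\epsilon>0$. In particular, $(1+o(1))\,n/\log_2 n$ queries achieve any fixed accuracy and confidence, and no smaller leading constant works for every confidence. The algorithm uses only optimal values under parity constraints on the original variables. The lower bound allows arbitrary adaptive constraints and an oracle that also returns a maximizer.

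## 1 Introduction

Partition functions, marginal probabilities and likelihoods are sums with exponentially many terms. Evaluating them exactly is #P-hard, whereas a combinatorial solver can often find the largest term. It is therefore natural to ask how many maximizations one summation costs.

Ermon, Gomes, Sabharwal and Selman [1] gave the first constant-factor answer for general weights, building on the hashing techniques of Stockmeyer [2] and Valiant and Vazirani [3]. Their WISH algorithm maximizes a weight function on $\{0,1\}^n$ under $i$ random parity constraints, for each level $i=0,\dots,n$. Their main theorem gives a 16-approximation with probability $1-\delta$ from $\Theta(n\log n\log(1/\delta))$ queries. To reach a factor $1+\epsilon$, they optimize over $\Theta(1/\epsilon)$ copies of the variables.

We determine the query complexity of this problem. For fixed $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, our algorithm returns a $(1+\epsilon)$-approximation from $O(n/\log n)$ queries, with no additional variables. For fixed $\delta$ we prove a matching lower bound over the whole range of $\epsilon$.

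The algorithm rests on two observations. First, one query at every $s$-th level locates the tail distribution of the weights within a factor $O(2^s)$ on average, provided that the answers are sorted. Second, an estimate this crude is enough to guide an unbiased importance sampler with $O(2^s/\epsilon^2)$ further queries. Balancing the two costs gives the bound.

The closest results are those of Maity, Mazumdar and Pal [4] and of Ding, Wang, Sabharwal and Xue [5]. The former obtain a factor approaching 4 over large alphabets, using $\Theta(n\log(n/\delta))$ queries. The latter skip levels on favorable inputs, but visit all of them in the worst case. They also prove that guaranteeing a constant factor requires $\Omega(n)$ queries to an exact *quantile* oracle, and ask about randomized algorithms. For randomized algorithms with the MAP oracle itself, our results show that the answer is $\Theta(n/\log n)$. Other work makes the individual queries easier [6], or changes the oracle by perturbing the objective [7] or encoding weights in additional variables [8].

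Several of our tools are borrowed. Integrating the tail distribution comes from [1]. Removing bias by random termination ("Russian roulette") and telescoping over levels are standard Monte Carlo devices [9, 10]. Hiding information at an unknown scale underlies the lower bounds for non-adaptive set size estimation [11, 12]. Chakraborty et al. [13] prove an $\tilde\Omega(\log n)$ bound for unweighted counting with an adaptive oracle that returns witnesses. Zharkov et al. [14, Lemma 19] prove an $\Omega(\min\{N,\epsilon^{-2}\})$ bound for signed sums of $N$ terms in a related retrieval model. Our Theorem 2(b) is a standard argument of the same kind, and we claim no novelty for it. We have consulted only that part of [14] and make no comparison with its other bounds.

## 2 Problem Statement and Assumptions

Let $\Sigma=\{0,1\}^n$ and $w:\Sigma\to[0,\infty)$. The goal is to estimate

$$W=\sum_{\sigma\in\Sigma}w(\sigma).$$

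A number $\widehat W$ is a $\kappa$-approximation if $W/\kappa\le\widehat W\le\kappa W$. Logarithms are to base 2.

**Assumption.** The function $w$ is accessible only through an oracle returning

$$\mathrm{MAP}(C)=\max_{\sigma\in C}w(\sigma),\qquad \mathrm{MAP}(\emptyset)=0.$$

We consider two kinds of query.

- In a *parity query*, $C=\{\sigma:A\sigma=b \bmod 2\}$ and only the value is returned. These are the queries WISH makes.
- In a *general query*, $C$ is any subset of $\Sigma$, and the oracle also returns the lexicographically first maximizer.

Let $Q(n,\epsilon,\delta)$ be the least $q$ such that some randomized algorithm always makes at most $q$ parity queries and, for every $w$, returns a $(1+\epsilon)$-approximation with probability at least $1-\delta$. Define $Q^*(n,\epsilon,\delta)$ in the same way for general queries. Every singleton is defined by parity constraints, so $Q^*\le Q\le 2^n$.

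Our upper bounds are for $Q$ and our lower bounds are for $Q^*$. Methods that use a description of $w$ to build a different or larger optimization problem lie outside this model.

## 3 Preliminaries

**Definition 1.** A *random $m$-cell* is the set $\{\sigma:A\sigma=b\bmod 2\}$, where $A\in\{0,1\}^{m\times n}$ and $b\in\{0,1\}^m$ are uniform and independent. We allow $m>n$.

The vectors $A\sigma+b$, for $\sigma\in\Sigma$, are uniform and pairwise independent [1, Proposition 1]. Together with the inequalities of Markov and Chebyshev, this gives the following.

**Proposition 1.** *Let $S\subseteq\Sigma$ be non-empty and let $C$ be a random $m$-cell. Put $N=|S\cap C|$ and $\nu=|S|2^{-m}$. Then*

$$\mathbb E N=\nu,\qquad \mathbb E N^2\le\nu+\nu^2,\qquad \Pr[N\ge1]\le\nu,\qquad \Pr[N=0]\le1/\nu.$$

We write $M_0=\mathrm{MAP}(\Sigma)$ and define the *tail distribution* $G(u)=|\{\sigma:w(\sigma)>u\}|$. Then $1\le G(u)\le 2^n$ on $[0,M_0)$, and $W=\int_0^{M_0}G(u)\,du$.

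## 4 The Sorted-WISH Algorithm

Fix an integer stride $s\ge1$ and put $R=2^s$. A random $js$-cell is likely to contain a configuration heavier than $u$ when $R^j\ll G(u)$, and unlikely to when $R^j\gg G(u)$. If we query one such cell for each $j$, the *number* $J(u)$ of answers exceeding $u$ should therefore be close to $\log_R G(u)$. An unlucky answer changes this number by only one, however far its level is from the correct one. This is why the levels need no repetition.

Sorting the answers gives $J(u)$ for all $u$ at once. We use $H(u)=R^{J(u)+1}$ as a rough upper envelope of $G$, and write $Z$ for its integral.

Next we draw a threshold $u$ with density $H(u)/Z$, and a random cell with $\log H(u)$ constraints. On average the cell contains exactly $W/Z$ configurations heavier than $u$, so it remains to count them. The subroutine COUNT does this by splitting the cell with further parity constraints. Splitting may go on for a long time without separating anything, so COUNT stops at random and reweights later discoveries to compensate.

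**Algorithm 1: Sorted-WISH$(w,n,\epsilon,\delta,s)$**

1. Set $c=14/\delta$, $R=2^s$, $\ell=\lfloor n/s\rfloor$ and $k=\lceil24c^3R/\epsilon^2\rceil$.
2. Query $M_0=\mathrm{MAP}(\Sigma)$. If $M_0=0$, return 0.
3. For $j=1,\dots,\ell$, query an independent random $js$-cell. Sort the answers as $M_1\ge\dots\ge M_\ell$ and set $M_{\ell+1}=0$.
4. Set $Z=\sum_{j=0}^{\ell}R^{j+1}(M_j-M_{j+1})$.
5. For $t=1,\dots,k$, independently:
   - choose $j$ with probability $R^{j+1}(M_j-M_{j+1})/Z$, and $u$ uniformly in $[M_{j+1},M_j)$;
   - draw a random $(j+1)s$-cell $C$ and set $Y_t=\mathrm{COUNT}(C,u)$.

   If this step is about to exceed a total of $13c^3k$ queries, abort and return 0.
6. Set $X=\frac Zk\sum_tY_t$ and $D=6c^2Z/k$. Return $X$ if $\epsilon\le1$, and $(2X+D)/(1+\epsilon)$ otherwise.

**Algorithm 2: COUNT$(C,u)$**

1. If $\mathrm{MAP}(C)\le u$, return 0. Otherwise set $\mathcal P=\{C\}$, $Y=1$ and $f=1$.
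2. Repeat the following round.
   - Draw one uniform $a\in\{0,1\}^n$ and split every cell of $\mathcal P$ according to $a\cdot\sigma\bmod2$.
   - Query all the parts, and let $\mathcal P'$ consist of those whose value exceeds $u$.
   - Add $f\cdot(|\mathcal P'|-|\mathcal P|)$ to $Y$.
   - If $|\mathcal P'|=|\mathcal P|$, the round is *idle*. In that case return $Y$ with probability $1/3$, and otherwise multiply $f$ by $3/2$.
   - Replace $\mathcal P$ by $\mathcal P'$.

**Remark 1.** Only Steps 2 and 3 of Algorithm 1 require optimization, and their queries can run in parallel. COUNT only asks whether a cell contains a weight above a given threshold.

**Remark 2.** Without the abort rule, $X$ is an unbiased estimator of $W$ for every outcome of Step 3. The numerical constants are chosen to keep the proofs short, and are too large for the bounds to be useful at small $n$.

## 5 Analysis

Assume $M_0>0$. Two integrals measure how far the envelope lies above and below the tail distribution.

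**Definition 2.** For $u\in[0,M_0)$, let $J(u)=|\{j\ge1:M_j>u\}|$ and $H(u)=R^{J(u)+1}$. Put

$$Z=\int_0^{M_0}H(u)\,du,\qquad V=\int_0^{M_0}\frac{G(u)^2}{H(u)}\,du.$$

Since $J(u)=j$ on $[M_{j+1},M_j)$, this $Z$ is the one computed in Step 4.

### 5.1 Estimating the Total Weight

**Theorem 1.** *For every $\epsilon>0$, $\delta\in(0,1/3]$ and integer $s\ge1$, Algorithm 1 returns a $(1+\epsilon)$-approximation with probability at least $1-\delta$. It always makes at most*

$$\frac ns+O\left(\delta^{-6}\left(1+\frac{2^s}{\epsilon^2}\right)\right)\tag{1}$$

*parity queries. With $x=\epsilon^2n$, this has the following consequences.*

*(a) $Q(n,\epsilon,1/3)=O\big(1+n/\log(1+x)\big)$.*

*(b) If $\delta$ is fixed, $x\to\infty$ and $\log x=o(n)$, then $Q(n,\epsilon,\delta)\le(1+o(1))\,n/\log x$.*

*(c) If $\epsilon\le1$, then*

$$Q(n,\epsilon,\delta)=O\left(\frac{n}{\log(1+x)}\left(1+\frac{\log(1/\delta)}{\log(2+x)}\right)\right).$$

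We use one lemma about the envelope and one about COUNT. Both are proved in the Appendix.

**Lemma 1.** *$\mathbb E Z\le6RW$ and $\mathbb E V\le6W$.*

**Lemma 2.** *Fix $C$ and $u\ge0$, and let $N=|\{\sigma\in C:w(\sigma)>u\}|$. The output $Y$ of $\mathrm{COUNT}(C,u)$ satisfies $\mathbb E Y=N$ and $\mathbb E Y^2\le3N^2$. The expected number of queries is at most $1+6N^2$.*

**Proof of Theorem 1.** The algorithm makes at most $1+\ell+13c^3k$ queries, which gives (1). For accuracy, we analyze it without the abort rule and count an exceeded budget as a failure.

By Lemma 1 and Markov's inequality, with probability at least $1-12/c$,

$$Z\le cRW\qquad\text{and}\qquad V\le cW.$$

Condition on such an outcome of Step 3. Cauchy–Schwarz gives $W^2\le ZV$, so $Z\ge W/c$.

In one iteration of Step 5, the threshold $u$ has density $H/Z$. Let $N$ be the number of configurations in the sampled cell that are heavier than $u$. Proposition 1, with $\nu=G(u)/H(u)$, gives

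$$\mathbb E N=\frac WZ,\qquad \mathbb E N^2\le\frac{W+V}{Z}\le\frac{2cW}{Z}\le2c^2.$$

By Lemma 2, an iteration costs at most $13c^2$ queries in expectation. The budget is therefore exceeded with probability at most $1/c$. The same lemma gives

$$\mathbb E X=W,\qquad \operatorname{Var}X\le\frac{3Z^2\,\mathbb E N^2}{k}\le\frac{6cZW}{k}=\frac{DW}{c}.$$

Hence $|X-W|\le\sqrt{DW}$ except with probability at most $1/c$. The failure probabilities sum to $14/c=\delta$.

Suppose no failure occurs. Then $D\le6c^3RW/k\le\epsilon^2W/4$. If $\epsilon\le1$, we get $|X-W|\le\epsilon W/2$, so $X$ is a $(1+\epsilon)$-approximation. If $\epsilon>1$, we use $|X-W|\le(D+W)/2$ to get

$$W\le2X+D\le3W+2D\le(1+\epsilon)^2W,$$

so the output is again a $(1+\epsilon)$-approximation.

For the consequences, put $y=2+x$. The function $y^{3/4}\log(1+x)/x$ is bounded on $x>0$, so

$$y^{3/4}/\epsilon^2=O\big(n/\log(1+x)\big).\tag{2}$$

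Taking $s=\lceil\frac12\log y\rceil$ in (1) proves (a).

For (b), take $s=\lfloor\log x-2\log\log x\rfloor$. Then $s=(1-o(1))\log x$ and $1+2^s/\epsilon^2\le1+n/\log^2x=o(n/\log x)$.

For (c), take $s=\lceil\frac12\log y\rceil$ and failure probability $\delta_0=y^{-1/24}/4$. By (1) and (2), one run costs $O(n/\log(1+x))$ queries. The median of an odd number $T$ of independent runs fails with probability at most $2^T\delta_0^{T/2}=y^{-T/48}$. Thus $T=O(1+\log(1/\delta)/\log y)$ suffices. ∎

### 5.2 Matching the Number of Queries from Below

Neither richer constraints nor knowledge of the maximizers can improve the order of the bound in Theorem 1(a).

**Theorem 2.** *Let $x=\epsilon^2n$.*

*(a) For every $\gamma\in(0,1)$ there is an $x_0$ such that, whenever $x\ge x_0$ and $\log x\le n/x_0$,*

$$Q^*(n,\epsilon,\gamma^2/300)>(1-\gamma)\frac{n}{\log x}.$$

*(b) For all $n\ge1$ and $\epsilon>0$, $Q^*(n,\epsilon,1/3)=\Omega(\min\{2^n,\epsilon^{-2}\})$.*

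The hard inputs for (a) spread their mass evenly over almost $n$ weight scales, except that some scales carry $K$ times as much. We will see that one query can inspect only about $\log K$ scales.

**Definition 3.** Given $K\ge2$, let $\beta=\lceil\log(Kn^4)\rceil$, and assume $L=n-2\beta\ge1$. The *scales* are $j=\beta+1,\dots,n-\beta$, and $p_j=2^{j-n}$. For a 0/1 vector $\theta$ indexed by the scales, draw independent bits $\xi_{j,\sigma}$ with mean $K^{\theta_j}p_j$. Put

$$w(\sigma)=\max_j2^{-j}\xi_{j,\sigma},\qquad \mu(\theta)=\sum_jK^{\theta_j}=L+(K-1)|\theta|.$$

We write $P_\theta$ for this distribution. Note that $Kp_j\le n^{-4}\le1/2$.

A general query $C$ can be answered by a *scan*. Visit the pairs $(j,\sigma)$ with $\sigma\in C$ in order of increasing $j$, and lexicographically within each scale. Read each bit that has not been read before. Stop at the first pair whose bit is 1, whether it was read now or earlier, and answer $(2^{-j},\sigma)$. If there is no such pair, all weights in $C$ are zero.

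For a deterministic algorithm, let the *transcript* $\tau$ be the sequence of all bits read. It determines the output. If $\tau$ contains $o_j$ ones and $z_j$ zeros at scale $j$, then

$$P_\theta(\tau)=\prod_j\big(K^{\theta_j}p_j\big)^{o_j}\big(1-K^{\theta_j}p_j\big)^{z_j}.\tag{3}$$

Call scale $j$ *unexplored* if $o_j=0$ and $Kp_jz_j<1$, and *explored* otherwise. At an unexplored scale, changing $\theta_j$ from 0 to 1 multiplies (3) by

$$r_j=\left(\frac{1-Kp_j}{1-p_j}\right)^{z_j}\in[1/4,1],\tag{4}$$

because $1-v\ge4^{-v}$ for $v\in[0,1/2]$.

The next three lemmas, and part (b) of the theorem, are proved in the Appendix.

**Lemma 3.** *For every $\theta$, $P_\theta\big[\,|W-\mu(\theta)|>\mu(\theta)/n\,\big]\le2/n$.*

**Lemma 4.** *For every $\theta$ and every deterministic algorithm making at most $q$ general queries, the expected number of explored scales under $P_\theta$ is at most $q(\log K+6)$.*

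**Lemma 5.** *A sum of independent Bernoulli variables with total variance $v>0$ takes no value with probability greater than $1/\sqrt v$.*

**Proof of Theorem 2(a).** Let $\delta=\gamma^2/300$. Suppose an algorithm succeeds with probability $1-\delta$ using $q\le(1-\gamma)n/\log x$ queries. Define

$$B_1=\frac{32\cdot96^2}{\gamma},\qquad \epsilon_0=\sqrt{\frac{\gamma}{1024B_1}},\qquad B_2=\left(2+\frac1{\epsilon_0}\right)^2.$$

Take $K=B_1x$ if $\epsilon\le\epsilon_0$, and $K=B_2x$ otherwise.

As $x_0\to\infty$, the hypotheses force $n\to\infty$, $\epsilon n=\sqrt{xn}\to\infty$, $L/n\to1$ and $(\log K+6)/\log x\to1$, all uniformly. We can therefore choose $x_0$ so that

$$K\ge2,\qquad n\ge2/\delta,\qquad \epsilon n\ge4,\qquad L\ge n/2,\qquad q(\log K+6)\le(1-\gamma/2)L.$$

Call an output *good* if it is within a factor $1+2\epsilon$ of $\mu(\theta)$. We have $(1+\epsilon)(1+2/n)\le1+2\epsilon$. By Lemma 3, the output is therefore good with probability at least $1-2\delta$ for every $\theta$. Given any prior on $\theta$, we can fix the algorithm's coins so that this remains true on average over the prior.

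Call a transcript *sparse* if it leaves at least $\gamma L/4$ scales unexplored. By Lemma 4, at least $\gamma L/2$ of the $L$ scales are unexplored in expectation. Hence, for every $\theta$ and every fixing of the coins,

$$P_\theta[\tau\text{ is sparse}]\ge\gamma/4.\tag{5}$$

*Case 1: $\epsilon\le\epsilon_0$.* Let the $\theta_j$ be independent with mean $1/K$, and put $t=L/K=\mathbb E|\theta|$. Our choices give

$$512/\gamma\le t\le1/(B_1\epsilon^2).$$

By (3), the $\theta_j$ remain independent given $\tau$. At an unexplored scale the posterior mean is $r_j/(r_j+K-1)$, which lies in $[1/(4K),1/K]$ by (4). Given a sparse transcript, the variance of $|\theta|$ is therefore at least

$$\frac{\gamma L}{4}\cdot\frac1{4K}\cdot\frac12=\frac{\gamma t}{32}.$$

If the output $\widehat W$ is good and $|\theta|\le2t$, then $\mu(\theta)\le3L$ and $|\widehat W-\mu(\theta)|\le6\epsilon L$. This confines $|\theta|$ to an interval, determined by $\tau$, of length $12\epsilon L/(K-1)\le24\epsilon t$. By Lemma 5, given a sparse transcript, this interval has probability at most

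$$(1+24\epsilon t)\sqrt{\frac{32}{\gamma t}}\le\frac14+\frac14.$$

Chebyshev's inequality gives $\Pr[|\theta|>2t]\le1/t$. By (5), the output fails to be good with probability at least $\gamma/8-1/t\ge\gamma/16>2\delta$. This is a contradiction.

*Case 2: $\epsilon>\epsilon_0$.* Let $\theta$ be zero with probability $1/2$, and a uniformly random unit vector $e_j$ otherwise. We have

$$\mu(e_j)\ge K\ge(1+2\epsilon)^2n>(1+2\epsilon)^2\mu(0),$$

so no output is good for both alternatives. Put $\bar P=\frac1L\sum_jP_{e_j}$. By (4), $\bar P(\tau)\ge(\gamma/16)P_0(\tau)$ for every sparse $\tau$. By (5), the output fails to be good with probability at least

$$\frac12\sum_\tau\min\{P_0(\tau),\bar P(\tau)\}\ge\frac12\cdot\frac\gamma{16}\cdot\frac\gamma4=\frac{\gamma^2}{128}>2\delta.$$

This is again a contradiction. ∎

**Corollary 1.** *Uniformly in $n\ge1$ and $\epsilon>0$, both $Q(n,\epsilon,1/3)$ and $Q^*(n,\epsilon,1/3)$ are*

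$$\Theta\left(\min\left\{2^n,\ 1+\frac{n}{\log(1+\epsilon^2n)}\right\}\right).$$

**Proof.** The upper bound follows from Theorem 1(a) and $Q\le2^n$.

For the lower bound, note that one query is always necessary. Take $x_0$ from Theorem 2(a) with $\gamma=1/2$. If $x<x_0$, then $n/\log(1+x)=\Theta(\epsilon^{-2})$ and Theorem 2(b) applies. If $\log x>n/x_0$, the claimed bound is a constant. Otherwise Theorem 2(a) applies, since the median of a constant number of runs reduces the failure probability from $1/3$ to $1/1200$. ∎

### 5.3 Using a Single Round of Queries

WISH chooses all its queries in advance, whereas Algorithm 1 does not. This difference is unavoidable. Bshouty et al. [12, Theorem 1.1] show that estimating the size of a subset of an $N$-element universe within a constant factor takes $\Omega(\log N)$ non-adaptive emptiness tests, even with randomization. For 0/1 weights a parity query is such a test, so a single round needs $\Omega(n)$ parity queries. That bound can be attained for arbitrary weights and any fixed accuracy.

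Split a random $m$-cell by one more random parity constraint, and let $\Lambda_m$ be the *smaller* of the MAP values of the two parts. Sampling $\Lambda_m$ takes two queries.

**Theorem 3.** *For every $w$,*

$$W=M_0+\sum_{m\ge0}2^m\,\mathbb E\Lambda_m.$$

*For $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$, a $(1+\epsilon)$-approximation can be computed with probability at least $1-\delta$ from $O\big(n\epsilon^{-2}\log(2/\epsilon)\log(1/\delta)\big)$ non-adaptive parity queries.*

The proof is in the Appendix. For fixed accuracy and confidence, the complexity is thus $\Theta(n)$ without adaptivity and $\Theta(n/\log n)$ with it.

## 6 Conclusion

A discrete integral can be approximated to any fixed accuracy with $o(n)$ MAP queries, although there are $n$ levels of hashing. At constant confidence we have determined the number of queries for every accuracy, and shown that parity constraints are as powerful as arbitrary ones up to a constant factor. Two questions remain open. We do not know whether the dependence on very small $\delta$ in Theorem 1(c) is optimal. We have also run no experiments, and the effect on solver running time remains to be measured.

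## A Appendix: Proofs

**Proof of Lemma 1.** Fix $u\in[0,M_0)$ and write $g=G(u)=\rho R^h$, with $h$ an integer and $1\le\rho<R$. Since $1\le g\le2^n$, we have $0\le h\le\ell$.

Let $\pi_j$ be the probability that the $j$-th answer of Step 3, before sorting, exceeds $u$. Then $J=J(u)$ is a sum of independent Bernoulli variables with means $\pi_j$. Proposition 1 gives

$$\pi_j\le\rho R^{h-j},\qquad 1-\pi_j\le R^{j-h}/\rho.$$

We have $\mathbb E R^J=\prod_j(1+(R-1)\pi_j)$. Bound the first $h$ factors by $R$ and the next by $1+\rho$. Using $(R-1)\sum_{i\ge2}R^{-i}=1/R$ for the others,

$$\mathbb E R^J\le R^h(1+\rho)\prod_{i\ge2}\big(1+(R-1)\rho R^{-i}\big)\le R^h(1+\rho)e^{\rho/R}\le2eg.$$

For the negative moment, keep only the first $h$ summands of $J$. Each contributes a factor $R^{-1}(1+(R-1)(1-\pi_j))$. Using $(R-1)\sum_{i\ge1}R^{-i}=1$,

$$\mathbb E R^{-J}\le R^{-h}\prod_{i\ge0}\left(1+\frac{(R-1)R^{-i}}{\rho}\right)\le\frac\rho g\left(1+\frac{R-1}{\rho}\right)e^{1/\rho}\le\frac{2eR}{g}.$$

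Hence $\mathbb E H(u)\le2eR\,G(u)$ and $\mathbb E[G(u)^2/H(u)]\le2e\,G(u)$. Integrating over $u$ and using $2e<6$ proves both claims. ∎

**Proof of Lemma 2.** The case $N=0$ is immediate. Otherwise let $S=\{\sigma\in C:w(\sigma)>u\}$, and draw the whole sequence $\mathbf a=(a_1,a_2,\dots)$ in advance. It defines successively finer partitions of $S$, whose classes correspond to the cells in $\mathcal P$. It also determines which rounds are idle, whether or not they are executed.

For a partition, let $E$ be the span over $\mathbb F_2$ of the differences of elements in a common class, and let $r=\dim E$. A round is idle exactly when its vector $a$ is orthogonal to $E$, which has probability $2^{-r}$. After a non-idle round, the new span lies in $E\cap a^\perp$ and so has smaller dimension. Thus $r$ reaches 0 almost surely, and all classes are then singletons.

Let $I$ be the number of idle rounds before $r$ reaches 0. At a partition of dimension $r\ge1$, the number $i$ of consecutive idle rounds is geometric and independent of the next partition. It satisfies

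$$\mathbb E(3/2)^i=\frac{1-2^{-r}}{1-\frac32\,2^{-r}}=1+\frac1{2^{r+1}-3}.$$

No dimension is revisited, so induction on $r$ gives

$$\mathbb E(3/2)^I\le\prod_{r\ge1}\left(1+\frac1{2^{r+1}-3}\right)\le2\cdot\frac65\cdot e^{2/13}<3.$$

For $t\ge1$, let $\Delta_t$ be the increase in the number of classes in round $t$, and let $I_t$ be the number of idle rounds before it. Let $F_t=(3/2)^{I_t}$ if round $t$ is executed, and $F_t=0$ otherwise. With $\Delta_0=F_0=1$,

$$\sum_{t\ge0}\Delta_t=N,\qquad Y=\sum_{t\ge0}\Delta_tF_t.$$

Given $\mathbf a$, round $t$ is executed with probability $(2/3)^{I_t}$. Hence $\mathbb E[F_t\mid\mathbf a]=1$, and $\mathbb E Y=N$. Whenever $\Delta_t>0$ we also have $\mathbb E[F_t^2\mid\mathbf a]\le(3/2)^I$. Cauchy–Schwarz gives $Y^2\le N\sum_t\Delta_tF_t^2$, so

$$\mathbb E Y^2\le N^2\,\mathbb E(3/2)^I\le3N^2.$$

Finally, at most $N-1$ rounds are non-idle, and the number of executed idle rounds has mean 3. Each round makes at most $2N$ queries. The expected total is at most $1+2N(N+2)\le1+6N^2$. ∎

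**Proof of Lemma 3.** Write $\mu=\mu(\theta)\ge1$ and $W'=\sum_{j,\sigma}2^{-j}\xi_{j,\sigma}$. Then $\mathbb E W'=\mu$ and

$$\operatorname{Var}W'\le\sum_j2^{-j}K^{\theta_j}\le2^{-\beta}\mu\le\mu^2/n^4.$$

The difference $W'-W\ge0$ consists of the terms $2^{-j}\xi_{j,\sigma}$ for which $\xi_{i,\sigma}=1$ at some scale $i<j$. That event is independent of $\xi_{j,\sigma}$ and has probability at most $K\sum_{i<j}p_i\le K2^{-\beta}\le n^{-4}$. Therefore

$$\mathbb E|W-\mu|\le\mu/n^2+\mu/n^4\le2\mu/n^2,$$

and Markov's inequality gives the claim. ∎

**Proof of Lemma 4.** Consider the potential

$$\Phi=\sum_j\min\{1,Kp_jz_j\}+\sum_jo_j.$$

It starts at zero, and its final value is at least the number of explored scales. It suffices to show that, given the past, one query raises it by at most $\log K+6$ in expectation. A scan reads at most one new 1, so the second sum rises by at most 1.

A scan that visits $(j,\sigma)$ has already visited $(i,\sigma)$ for all scales $i<j$. For each $\sigma$, the scales whose bits have been read therefore always form an initial segment. Let $C$ be the next query, and let $N_j$ count the $\sigma\in C$ whose bit at scale $j$ is unread. It follows that $N_{j+1}\ge N_j$. With $\lambda_j=N_jp_j$, we obtain

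$$\lambda_{j+1}\ge2\lambda_j.\tag{6}$$

The $j$-th term of the first sum rises by at most $\min\{1,K\lambda_j\}$, and only if the scan reaches scale $j$. Given the past, the unread bits are independent with their original distributions. A scan that reaches scale $j$ therefore passes it with probability at most $(1-p_j)^{N_j}\le e^{-\lambda_j}$. We divide the scales into three groups.

- Those with $\lambda_j<1/K$ contribute at most $\sum K\lambda_j\le2$, by (6).
- Those with $1/K\le\lambda_j<1$ number at most $\log K+1$, by (6), and each contributes at most 1.
- Among those with $\lambda_j\ge1$, the $i$-th is reached with probability at most $e^{-(i-1)}$. Together they contribute at most 2 in expectation.

The expected increase of $\Phi$ is thus at most $1+2+(\log K+1)+2=\log K+6$. ∎

**Proof of Lemma 5.** This is a standard Fourier estimate. Since $|1-p+pe^{\mathrm i\omega}|^2=1-4p(1-p)\sin^2(\omega/2)$, the characteristic function of the sum has modulus at most $e^{-2v\sin^2(\omega/2)}\le e^{-2v\omega^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion, every value has probability at most

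$$\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2v\omega^2/\pi^2}\,d\omega=\sqrt{\frac{\pi}{8v}}\le\frac1{\sqrt v}.\qquad∎$$

**Proof of Theorem 2(b).** One query is always necessary, which settles the cases $n<10$ and $\epsilon>1/16$. By monotonicity in $\epsilon$, it remains to treat $2^{1-n/2}\le\epsilon\le1/16$.

Let the weights be independent bits with mean $p\in\{1/2,\ 1/2+4\epsilon\}$. By Chebyshev's inequality, $|2^{-n}W-p|\le\epsilon$ with probability at least $15/16$. Also,

$$(1/2+\epsilon)(1+\epsilon)\le1/2+2\epsilon<(1/2+3\epsilon)/(1+\epsilon).$$

Comparing $2^{-n}\widehat W$ with $1/2+2\epsilon$ therefore identifies $p$ with probability at least $2/3-1/16$. The two output distributions must then have total variation distance at least $5/24$.

Answer each query by scanning its set lexicographically until a weight 1 is met. The newly read weights, in order of reading, are an initial part of an independent Bernoulli$(p)$ sequence. Each query reads at most one new 1 and stops there, so $q$ queries read no further than the $q$-th 1. The output is thus a function of the algorithm's coins and of $q$ independent geometric variables with parameter $p$.

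With $p'=1/2+4\epsilon$, the Kullback–Leibler divergence in nats satisfies

$$\mathrm{KL}\big(\mathrm{Geo}(p')\,\|\,\mathrm{Geo}(1/2)\big)=\frac{\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(1/2)\big)}{p'}\le128\epsilon^2.$$

Pinsker's inequality gives $5/24\le8\epsilon\sqrt q$, so $q=\Omega(\epsilon^{-2})$. ∎

**Proof of Theorem 3.** Fix $u\in[0,M_0)$ and put $g=G(u)$. Let $\phi_m=2^m\Pr[\mathrm{MAP}(C)>u]$, where $C$ is a random $m$-cell. Each of the two parts defining $\Lambda_m$ is a random $(m+1)$-cell, so inclusion–exclusion gives

$$\phi_{m+1}-\phi_m=2^m\Pr[\Lambda_m>u].$$

We have $\phi_0=1$. Pairwise independence and Bonferroni's inequalities give $g-g^22^{-m-1}\le\phi_m\le g$, so $\phi_m\to g$. Hence

$$g=1+\sum_{m\ge0}2^m\Pr[\Lambda_m>u].\tag{7}$$

Integrating over $u$ proves the identity.

For the algorithm, let $h=\lceil\log(6/\epsilon)\rceil$ and $k=\lceil144(h+2)/\epsilon^2\rceil$. If $h>n$, then $2^n=O(1/\epsilon)$ and we query all singletons. Otherwise we query $M_0$, draw $k$ independent copies of $\Lambda_m$ for each $m\le n+h$, and use their averages $\bar\Lambda_m$ to form

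$$X=M_0+\sum_{m=0}^{n+h}2^m\bar\Lambda_m.$$

This takes $O(nk)$ non-adaptive queries. We have $X=\int_0^{M_0}\widehat G(u)\,du$, where $\widehat G(u)$ is the right side of (7), truncated at $m=n+h$, with probabilities replaced by empirical frequencies.

The event $\Lambda_m>u$ requires two distinct configurations heavier than $u$, one in each part. By pairwise independence and a union bound, its probability is at most $g^2/4^{m+1}$.

Put $i=\lceil\log g\rceil\le n$. In each of (7) and $\widehat G(u)$, the terms with $m>i+h$ are non-negative and have total expectation at most $g2^{-h}/4$. The terms of $\widehat G(u)$ with $m\le i+h$ are independent and unbiased, with total variance at most

$$\frac1k\sum_{m=0}^{i+h}\min\{4^m,\ g^2/4\}\le\frac{g^2}{k}\left(\frac43+\frac{h+1}{4}\right)\le\frac{(h+2)g^2}{k}.$$

Therefore

$$\mathbb E|\widehat G(u)-g|\le g\left(\frac{2^{-h}}2+\sqrt{\frac{h+2}{k}}\right)\le\frac{\epsilon g}{6}.$$

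Integration gives $\mathbb E|X-W|\le\epsilon W/6$, so $|X-W|\le\epsilon W/2$ with probability at least $2/3$. The median of $O(\log(1/\delta))$ independent copies of $X$ is then a $(1+\epsilon)$-approximation with probability at least $1-\delta$. ∎
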